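# MAXIMUM ASYMPTOTIC VARIANCE OF ROBUST ESTIMATORS OF ERROR SCALE NEAR THE BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghement, Ruiz and Zamar (2006) showed that M-estimators of error scale based on consecutive differences are asymptotically normal throughout an $\epsilon$-contaminated neighbourhood, and can have breakdown point 1/2. We determine how small the largest asymptotic variance of the logarithm of a scale estimator over this neighbourhood can be, as $\delta=1-2\epsilon$ tends to zero. We consider regular estimators of scale equivariant functionals and a Lipschitz regression curve. The central density is symmetric, unimodal, positive and continuous, with moments of all orders.

For the M-estimators with breakdown point 1/2, the maximum variance is at least $(5/4+o(1))\delta^{-2}$. Among all estimators that do not depend on $\epsilon$, the infimum of the upper limit of $\delta^2$ times the maximum variance is exactly $1/4$. If the estimator may depend on $\epsilon$, the minimax variance is $(9/(4\pi^2)+o(1))\log^2(1/\delta)$, whereas the M-estimators remain of order at least $\delta^{-2}$. Each optimal constant can be approached using differences of bounded lag.

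KEYWORDS AND PHRASES: Breakdown point, consecutive differences, contamination neighbourhood, error scale, Hellinger affinity, minimax variance, nonparametric regression.

## 1. Introduction

Inference based on a robust estimator of scale relies on its asymptotic variance, at an error distribution that is only known to lie in a neighbourhood. Ghement, Ruiz and Zamar (2006), hereafter GRZ, robustified the difference-based estimator of Rice (1984). They obtained the asymptotic variance of their M-estimators at each point of a contamination neighbourhood, and showed that the bias can stay bounded for every contamination fraction below 1/2. It is natural to ask how large the variance becomes in this range, and how much of its growth is unavoidable.

The classical lower bound is the reciprocal of the smallest Fisher information in the neighbourhood (Huber, 1964; 1981, Chapter 5). At the normal model it stays bounded as $\epsilon\to1/2$. Maximum variances within classes of M-estimators were studied by Collins (1999) for scale, and by Fraiman, Yohai and Zamar (2001) for location under asymmetric contamination. Martin and Zamar (1993) and He and Simpson (1993) studied the corresponding problem for bias. Recent work on successive differences (Cunen and Hjort, 2026; Karl, 2026) computes variances at a given model. We know of no earlier determination of the growth of the minimax variance near breakdown.

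In this paper, we show that the answer depends on whether $\epsilon$ is known. Let $\delta=1-2\epsilon$, and measure variance on the logarithmic scale. The estimator recommended by GRZ has maximum variance asymptotic to $(5/4)\delta^{-2}$. Under the assumptions of Section 2, no single regular estimator improves on this order for all small $\delta$. The constant, however, can be brought arbitrarily close to $1/4$, and no lower. An estimator designed for a given $\epsilon$ can do much better: the optimal value is then asymptotic to $9\log^2(1/\delta)/(4\pi^2)$. The lower bounds hold even when the regression curve is known.

Section 2 states the model. Section 3 recalls the M-estimators and defines a correction to them. Section 4 introduces the maximum variance and gives the lower bounds. Section 5 shows that the bounds for general estimators are sharp. Section 6 concludes. Proofs are given in the Appendix.

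## 2. Nonparametric Regression Model

We observe
$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n.$$
The errors are independent, and their common distribution $G$ belongs to
$$\mathcal F_\epsilon=\{(1-\epsilon)F_0(\cdot/\sigma)+\epsilon H:\ \sigma>0,\ H\text{ absolutely continuous}\}.$$
Throughout, $0<\epsilon<1/2$, $\delta=1-2\epsilon$ and $L=\log(1/\delta)$. We use the following assumptions.

**(A1)** The curve $g:[0,1]\to\mathbb R$ is Lipschitz continuous.

**(A2)** The design points in $[0,1]$ are ordered, and their largest spacing is $O(1/n)$.

**(A3)** $F_0$ has a symmetric, strictly positive and unimodal density $f_0$.

**(A4)** The density $f_0$ is continuous and has finite moments of all orders.

Assumptions (A1)–(A3) are those of GRZ and are always in force. Assumption (A4) is needed only for upper bounds. The normal and logistic models satisfy (A3) and (A4).

## 3. M-Estimators of Error Scale and a Correction

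As in GRZ, a *score* $\chi$ is even and twice continuously differentiable, vanishes at 0, increases strictly on some interval $(0,c)$, and equals 1 beyond $c$. The M-estimator $\hat\sigma_n$ solves
$$\frac1{n-1}\sum_{i=1}^{n-1}\chi\Big(\frac{Y_{i+1}-Y_i}{\hat\sigma_n}\Big)=b.\tag{1}$$
We omit the factors that give Fisher consistency, since they do not affect the variance of the logarithm.

By Theorem 3 of GRZ, the maxbias on $\mathcal F_\epsilon$ is finite exactly when
$$\epsilon(2-\epsilon)<b<1-\epsilon^2.\tag{2}$$
In particular, breakdown point 1/2 requires $b=3/4$.

**EXAMPLE 1.** *For an even integer $\lambda\ge2$, let $\chi_\lambda(y)=1-(1-|y|^\lambda)_+^3$. Up to a constant factor, the estimator with $\lambda=2$ and $b=3/4$ is the one recommended by GRZ.*

To define the correction, fix such a $\lambda$, an integer $k\ge1$ and $\alpha\in(0,1)$. Put
$$\kappa=1-\chi_\lambda,\qquad \kappa^*(y)=\alpha\int_0^\infty e^{-\alpha s}\kappa(ye^{-s})\,ds.$$
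Let Ave denote the average over $1\le i\le n-k$ and $1\le l\le k$. Let $\hat\sigma_{n,k}$ solve
$$\operatorname{Ave}\,\kappa\big((Y_{i+l}-Y_i)/\hat\sigma_{n,k}\big)=1/4.$$
The *corrected estimator* is
$$\tilde\sigma_n=\hat\sigma_{n,k}\Big\{\operatorname{Ave}\,\kappa^*\Big(\frac{Y_{i+l}-Y_i}{\hat\sigma_{n,k}}\Big)-\frac14\Big\}^{-1/(2\alpha)}.\tag{3}$$
The quantity in braces is positive almost surely. For $k=1$, only consecutive differences are used. Averaging over several lags is a known device (Brown and Kildea, 1978; Dümbgen and Nordhausen, 2022).

## 4. Maximum Asymptotic Variance

### 4.1. Regular Estimators

For distributions $G,G'$ with densities $p,p'$, let
$$d(G,G')=2\arccos\int\sqrt{pp'}.$$

We call an estimator $T_n>0$ *regular on $\mathcal F_\epsilon$* if there are a scale equivariant functional $S(G)\in(0,\infty)$ and numbers $V(G)\in[0,\infty)$ with the following property. For each $g$, each $G\in\mathcal F_\epsilon$, and each sequence $G_n\in\mathcal F_\epsilon$ with $d(G_n,G)=O(n^{-1/2})$,
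$$\sqrt n\,\log\{T_n/S(G_n)\}\xrightarrow{d}N(0,V(G))\quad\text{under }G_n.$$
This is the usual condition for excluding superefficiency. The estimator is centred at its own functional, and its bias is unrestricted. Its *maximum asymptotic variance* is
$$\overline V(\epsilon)=\sup_{G\in\mathcal F_\epsilon}V(G).$$

### 4.2. M-Estimators

For the estimator (1), $V(G)$ is the variance in Theorem 2 of GRZ divided by $S(G)^2$.

**THEOREM 1.** *There is an absolute constant $C$ such that, for every score $\chi$ and every $b$ satisfying (2),*
$$\overline V(\epsilon)\ge\frac{5/16-C\delta}{(1-b-\epsilon^2)^2}.$$
*Consequently, the following facts hold as $\epsilon\to1/2$.*

*(i) $\overline V(\epsilon)\ge(5/16+o(1))\delta^{-2}$, even if $\chi$ and $b$ depend on $\epsilon$.*

*(ii) If $b=3/4$, then $\overline V(\epsilon)\ge(5/4+o(1))\delta^{-2}$.*

*Under (A4), equality holds in (ii) for the scores of Example 1.*

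### 4.3. Lower Bounds for All Regular Estimators

**THEOREM 2.** *Let $r\ge1$ satisfy*
$$\int\min\{f_0(y),\,r^{-1}f_0(y/r)\}\,dy\ge\frac{\delta}{1-\epsilon}.\tag{4}$$
*Then every estimator that is regular on $\mathcal F_\epsilon$ satisfies*
$$\overline V(\epsilon)\ge\Big\{\frac{\log r}{2\arccos(1-\epsilon)}\Big\}^2\tag{5}$$
*and*
$$\int_0^\epsilon\Big\{\frac{\overline V(t)}{t(1-t)}\Big\}^{1/2}dt\ge\frac{\log r}2.\tag{6}$$
*For $\delta\le f_0(1)$, one may take $r=f_0(1)/\delta$.*

**REMARK 1.** *Condition (4) says that some distribution belongs to the neighbourhoods of both scale 1 and scale $r$. It is standard that this forces $\sup|\log(S(G)/\sigma)|\ge(\log r)/2$ (Huber, 1964; He and Simpson, 1993). To obtain (5), we join this distribution to its own dilation by $r$ without leaving $\mathcal F_\epsilon$. The path has length at most $2\pi/3$, however large $r$ is.*

## 5. Attaining the Bounds

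### 5.1. Unknown Amount of Contamination

**THEOREM 3.** *Suppose (A4) holds. The estimator (3) is regular on every $\mathcal F_\epsilon$, has breakdown point 1/2, and satisfies*
$$\limsup_{\epsilon\to1/2}\delta^2\,\overline V(\epsilon)\le\Big(\frac14+\frac1{16k}\Big)\Big(\frac1\alpha+\frac2\lambda\Big)^2.$$

Thus consecutive differences alone bring the constant from $5/4$ to any value above $5/16$.

### 5.2. Known Amount of Contamination

We now use the M-estimator only to choose between widely separated candidates for $\log\sigma$. The construction ensures that small changes in the M-estimator have no effect, so its large variance is not inherited.

For an integer $J\ge1$, let $\mathcal K=\{2^J,2^{J+1},\dots,2^{2J-1}\}$, and put
$$\Delta_{i,k}=\min_{1\le l\le k}|Y_{i+l}-Y_i|,\qquad \xi_i(t)=\frac1J\sum_{k\in\mathcal K}\mathbf 1\{\Delta_{i,k}\le e^t\}.$$
Let $\widehat W_n(t)$ be the average of $\xi_i(t)$ over all $i$ for which it is defined. Like the $S_n$ estimator of Rousseeuw and Croux (1993), this assigns a scale to each observation. We combine these scales through a bivariate form of the arcsine transformation.

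**PROPOSITION 1.** *For each $\gamma>0$ there are $\eta\in(0,1/30)$ and a smooth function $\Gamma:[0,1]^2\to[-1/2,1/2]$, with $\Gamma(x,y)=-\Gamma(y,x)$, such that:*

*(i) $\Gamma(x,y)=0$ if $x,y\le5\eta$;*

*(ii) $\Gamma(x,y)=1/2$ if $x\le5\eta$ and $y\ge1/2-4\eta$;*

*(iii) for $x+y\le1$, the partial derivatives satisfy*
$$x\Gamma_x^2+y\Gamma_y^2-(x\Gamma_x+y\Gamma_y)^2\le\Big(\frac3{2\pi}+\gamma\Big)^2.$$

Let $C_0$ and $B\ge1$ be the constants of Lemmas 2 and 3 in the Appendix. Neither depends on $\epsilon$. Set
$$I=[-L/\lambda-C_0-5B,\ L+C_0+5B],\qquad \ell=|I|,\qquad K=\ell+10B.$$
Choose two smooth functions with values in $[0,1]$:

- $\omega$ vanishes below $1/2-3\eta$ and equals 1 above $1/2-2\eta$.
- $\rho$ equals 1 on $[-\ell-5B,\ell+5B]$, vanishes outside $(-\ell-6B,\ell+6B)$, and has derivative bounded independently of $\epsilon$.

For a nondecreasing $W:\mathbb R\to[0,1]$ and $z\in\mathbb R$, define
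$$T_u=u+\int_0^K\Gamma\big(W(u-s),\,1-W(u+s)\big)\,ds,$$
$$w(u)=\omega\big(W(u+2B)-W(u-2B)\big),\qquad \bar u=\frac{\int_{z+I}u\,w(u)\,du}{\int_{z+I}w(u)\,du},$$
and
$$X(W,z)=\frac{\int T_u\,w(u)\rho(u-\bar u)\,du}{\int w(u)\rho(u-\bar u)\,du}.\tag{7}$$
If a denominator vanishes, put $X(W,z)=z$. The *tuned estimator* is
$$\check\sigma_n=\exp X(\widehat W_n,\log\hat\sigma_n),$$
where $\hat\sigma_n$ solves (1) with $\chi=\chi_\lambda$ and $b=3/4$. It is scale equivariant. It always lies within a fixed factor of $\hat\sigma_n$, so it does not break down at any contamination fraction below 1/2.

**THEOREM 4.** *Suppose (A4) holds and let $\gamma>0$. One can choose $\Gamma$, $J$ and $\lambda$, independently of $\epsilon$, so that $\check\sigma_n$ is regular on $\mathcal F_\epsilon$ and, for all $\epsilon$ close enough to 1/2,*
$$\overline V(\epsilon)\le\Big(\frac9{4\pi^2}+\gamma\Big)L^2,\qquad \sup_{G\in\mathcal F_\epsilon}\Big|\log\frac{S(G)}\sigma\Big|\le\Big(\frac12+\gamma\Big)L.$$
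*A variant that uses only consecutive differences is regular on $\mathcal F_\epsilon$ and has $\overline V(\epsilon)=O(L^2)$.*

By Remark 1, the bias bound is also optimal to first order. Theorems 2–4 give our main conclusion.

**COROLLARY 1.** *Suppose (A1)–(A4) hold.*

*(i) Over all estimators that are regular on every $\mathcal F_\epsilon$, $\epsilon<1/2$,*
$$\inf\ \limsup_{\epsilon\to1/2}\ (1-2\epsilon)^2\,\overline V(\epsilon)=\frac14.$$

*(ii) Over all estimators that are regular on the given $\mathcal F_\epsilon$,*
$$\inf\overline V(\epsilon)=\Big(\frac9{4\pi^2}+o(1)\Big)\log^2\frac1{1-2\epsilon}\qquad\text{as }\epsilon\to1/2.$$

## 6. Concluding Remarks

The order $\delta^{-2}$ of the maximum variance of the estimator recommended by GRZ cannot be improved by any single regular estimator. Its constant is five times the optimal one. Knowledge of $\epsilon$ reduces the optimal order to $\log^2(1/\delta)$, but no M-estimator in their family reaches that order.

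All limits are taken first as $n\to\infty$ and then as $\epsilon\to1/2$. We make no claim about the sample sizes at which they become accurate, and the windows in Theorem 4 are very long when $\gamma$ is small. We have not found the optimal constants for consecutive differences alone, or the exact minimax variance at a fixed $\epsilon$.

## Appendix

By equivariance we take $\sigma=1$, unless several scales are being compared. We regard each error as *clean* with probability $1-\epsilon$ and *contaminated* otherwise. We write $D=U_2-U_1$, and $Z$ for the difference of two independent variables with distribution $F_0$. The letter $C$ denotes constants that do not depend on $\epsilon$, $G$ or $n$.

Let $\psi_i$ be a fixed bounded function of $m+1$ consecutive errors, possibly together with their labels. Put
$$\|\psi\|_G^2=\lim_{n\to\infty}n^{-1}\operatorname{Var}\sum_{i\le n}\psi_i.$$
This defines a seminorm, bounded by $\sqrt{2m+1}$ times the standard deviation of $\psi_1$. If $\psi$ depends only on the errors and $G_n\to G$ in total variation, then under $G_n$
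$$n^{-1/2}\sum_{i\le n}(\psi_i-E\psi_i)\xrightarrow{d}N(0,\|\psi\|_G^2).\tag{8}$$
This is the central limit theorem for bounded $m$-dependent arrays (Berk, 1973), or Chebyshev's inequality if the limiting variance is zero.

Now let $\psi_i=k^{-1}\sum_{l=1}^kh(U_i,U_{i+l})$ with $h$ symmetric. Counting overlapping pairs gives
$$\|\psi\|_G^2=4\zeta_1+(\zeta_2-2\zeta_1)/k,$$
where $\zeta_2=\operatorname{Var}h(U_1,U_2)$ and $\zeta_1=\operatorname{Cov}\{h(U_1,U_2),h(U_1,U_3)\}$. Suppose $h$ indicates that both errors are clean, or that both are contaminated. Then $\zeta_2=3/16+O(\delta)$ and $\zeta_1=1/16+O(\delta)$, so
$$\|\psi\|_G^2=s_k^2+O(\delta),\qquad s_k^2=\frac14+\frac1{16k}.\tag{9}$$

### Proof of Theorem 1

Let $\kappa=1-\chi$ and $\Lambda(t)=E\kappa(De^{-t})$, and let $z$ solve $\Lambda(z)=1-b$. The formula of GRZ gives
$$V(G)=\|\kappa(De^{-z})\|_G^2/\Lambda'(z)^2.\tag{10}$$
Put $\theta=1-b-\epsilon^2$. By (2), $0<\theta<\delta$.

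First let $H$ be the point mass at 0. Then $\Lambda=\epsilon^2+\Lambda_1$, where
$$\Lambda_1(t)=e^t\int\kappa(y)q(ye^t)\,dy$$
and $q$ is a positive combination of $f_0$ and $f_0*f_0$. Both densities are symmetric and unimodal, so $e^{-t}\Lambda_1(t)$ is nonincreasing. Hence
$$0<\Lambda'(z)\le\Lambda_1(z)=\theta.$$

Moreover, $\kappa(De^{-z})$ is the indicator that both errors are contaminated, plus a variable in $[0,1]$ with mean $\theta$. By (9) with $k=1$, the numerator of (10) is $5/16+O(\delta)$, with an absolute constant.

Now approximate the point mass by centred normal distributions. The functions $\kappa(y)$ and $y\kappa'(y)$ are bounded and continuous, and $\Lambda$ is strictly increasing. So $z$ and both parts of (10) converge, which proves the displayed bound.

Statements (i) and (ii) follow from $\theta<\delta$ and, when $b=3/4$, from $\theta\le\delta/2$. The last assertion is proved together with Theorem 3. ∎

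The next lemma is a form of the classical relation between regular estimation and the Hellinger modulus (van der Vaart, 1991; Donoho and Liu, 1991).

**LEMMA 1.** *For an estimator that is regular on $\mathcal F_\epsilon$, and each $G\in\mathcal F_\epsilon$,*
$$\limsup_{G'\in\mathcal F_\epsilon,\ d(G',G)\to0}\frac{|\log S(G')-\log S(G)|}{d(G',G)}\le\sqrt{V(G)}.$$
*Hence, if a path in $\mathcal F_\epsilon$ satisfies $d(G_s,G_t)\le|s-t|$, then $t\mapsto\log S(G_t)$ is Lipschitz with constant $\overline V(\epsilon)^{1/2}$.*

PROOF: Suppose the ratio tends to $c\in(\sqrt{V(G)},\infty]$ along a sequence $G^{(j)}$, with $d_j=d(G^{(j)},G)\to0$. Passing to a subsequence, we may assume that $n_j=\lfloor d_j^{-2}\rfloor$ increases strictly. Take $g=0$, and consider the laws of $\sqrt{n_j}\log\{T_{n_j}/S(G)\}$ under $G$ and under $G^{(j)}$.

Their Hellinger affinity is at least that of the full samples, which is $\cos^{n_j}(d_j/2)\to e^{-1/8}$.

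By regularity, the first law tends to $N(0,V(G))$. So does the second, after a shift whose absolute value tends to $c$. If $c=\infty$ or $V(G)=0$, the affinity therefore tends to zero. Otherwise, upper semicontinuity of the affinity under weak convergence bounds its upper limit by $\exp\{-c^2/(8V(G))\}<e^{-1/8}$. Both cases are contradictory.

The last assertion holds because a function on an interval whose pointwise Lipschitz constant is everywhere at most $M$ is $M$-Lipschitz. ∎

### Proof of Theorem 2

We may assume $r>1$. Write $f_r(y)=r^{-1}f_0(y/r)$ for the rescaled density. Condition (4) is equivalent to $(1-\epsilon)\int\max(f_0,f_r)\le1$. So there is a density
$$p_0\ge(1-\epsilon)\max(f_0,f_r).$$
Let $G_0$ be its distribution. Let $p_1(y)=r^{-1}p_0(y/r)$, with distribution $G_1$. By equivariance, $S(G_1)=rS(G_0)$.

Both $p_0$ and $p_1$ dominate $(1-\epsilon)f_r$. Therefore
$$0<\theta:=\arccos\int\sqrt{p_0p_1}\le\arccos(1-\epsilon).$$
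For $0\le t\le\theta$, define a density $q_t$ by
$$\sqrt{q_t}=\frac{\sin(\theta-t)\sqrt{p_0}+\sin t\,\sqrt{p_1}}{\sin\theta}.$$
This is an arc of a great circle on the unit sphere of $L^2$. The $d$-distance between $q_s$ and $q_t$ is $2|s-t|$.

Since $\sin(\theta-t)+\sin t\ge\sin\theta$, we have $q_t\ge(1-\epsilon)f_r$. The path thus stays in $\mathcal F_\epsilon$. Lemma 1 gives $\log r\le2\theta\,\overline V(\epsilon)^{1/2}$, which proves (5).

For (6), let $F$ be either $F_0$ or $F_0(\cdot/r)$, and write $G_0=(1-\epsilon)F+\epsilon H$. For $0\le t\le\epsilon$, put $G^t=(1-t)F+tH\in\mathcal F_t$. By the Cauchy–Schwarz inequality, the affinity of $G^s$ and $G^t$ is at least $\sqrt{(1-s)(1-t)}+\sqrt{st}$. Hence
$$d(G^s,G^t)\le2\big|\arcsin\sqrt s-\arcsin\sqrt t\big|.$$

Apply Lemma 1 on each piece of a partition of $[0,\epsilon']$, where $\epsilon'<\epsilon$, and refine the partition. Since $\overline V$ is nondecreasing, we find that $|\log S(G^{\epsilon'})-\log S(F)|$ is at most the integral in (6). Lemma 1 also gives continuity of $S$, so we may let $\epsilon'\to\epsilon$. The two choices of $F$ have values of $\log S$ that differ by $\log r$. The triangle inequality now gives (6).

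Finally, integration over $[-1,1]$ shows that the left side of (4) is at least $2f_0(1)/r$. For $r=f_0(1)/\delta$, this equals $2\delta\ge\delta/(1-\epsilon)$. ∎

From now on (A4) holds and $\kappa=1-\chi_\lambda$. Put
$$\Lambda(t)=E\kappa(De^{-t}),\qquad \Lambda^*(t)=E\kappa^*(De^{-t}).$$
Let $z$ solve $\Lambda(z)=1/4$, and put
$$M=\Lambda^*(z)-\frac14=\alpha\int_0^\infty e^{-\alpha s}\{\Lambda(z+s)-\Lambda(z)\}\,ds.$$

**LEMMA 2.** *(i) There is a constant $C_0$ such that $-L-C_0\le z\le L/\lambda+C_0$. If $z$ stays in a bounded set, then $\Lambda'(z)$ and $M$ stay bounded away from zero.*

*Along any sequence of pairs $(\epsilon,G)$ with $\epsilon\to1/2$, the following also hold.*

*(ii) If $z\to-\infty$, then*
$$\Lambda'(z)\ge(1-o(1))\,\delta/2,\qquad M\ge\delta^\alpha/C.$$
*Moreover, $\kappa(De^{-z})$ differs by $o(1)$ in $L^1$ from the indicator that both errors are contaminated.*

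*(iii) If $z\to\infty$, then*
$$\Lambda'(z)\ge(\lambda-o(1))\frac\delta2,\qquad M\ge\Big(\frac\lambda{\lambda+\alpha}-o(1)\Big)\frac\delta2.$$
*Moreover, $\kappa(De^{-z})$ differs by $o(1)$ in $L^1$ from the indicator that both errors are clean.*

PROOF: Each combination of labels makes a nondecreasing contribution to $\Lambda$.

Pairs with at least one clean member contribute $\Lambda_1(t)=e^t\int\kappa(y)q(ye^t)\,dy$. Here $q$ is a mixture of translates of $f_0$, of total mass at most 1, and $q(0)\ge\frac14\int f_0^2$. Since $f_0$ is bounded and uniformly continuous, $\Lambda_1(t)\le Ce^t$. Also, both $\Lambda_1(t)$ and
$$\Lambda_1'(t)=-e^t\int y\kappa'(y)q(ye^t)\,dy$$
equal $e^t\{q(0)\int\kappa+o(1)\}$ as $t\to-\infty$, uniformly in $G$. The remaining pairs contribute at most $\epsilon^2$. Thus
$$\Lambda_1(z)\ge\tfrac14-\epsilon^2=\delta/2-\delta^2/4.$$
This gives the lower bound on $z$ and the slope bound in (ii).

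Clean pairs contribute $(1-\epsilon)^2\{1-\varphi(t)\}$, where $\varphi(t)=E\chi_\lambda(Ze^{-t})$. Therefore
$$(1-\epsilon)^2\varphi(z)\ge(1-\epsilon)^2-\tfrac14\ge\delta/2,\tag{11}$$
and
$$\Lambda(z+s)-\Lambda(z)\ge(1-\epsilon)^2\{\varphi(z)-\varphi(z+s)\},\qquad s\ge0.\tag{12}$$
We have $\varphi(t)\le3E|Z|^\lambda e^{-\lambda t}$, and $\varphi'$ is continuous and strictly negative. So (11) and (12) complete the proof of (i).

If $z\to-\infty$, the right side of (12) is bounded away from zero for $s\ge-z$. Hence $M\ge e^{\alpha z}/C\ge\delta^\alpha/C$.

As $t\to\infty$, dominated convergence gives
$$e^{\lambda t}\varphi(t)\to3E|Z|^\lambda,\qquad -e^{\lambda t}\varphi'(t)\to3\lambda E|Z|^\lambda.$$
The two bounds in (iii) follow from (11), (12) and Fatou's lemma.

Finally, $\kappa(De^{-z})$ lies in $[0,1]$ and has mean $1/4$. In case (ii), it tends to 0 in mean outside the event that both errors are contaminated. In case (iii), it tends to 1 in mean on the event that both are clean. Each of these events has probability tending to $1/4$, which gives the $L^1$ assertions. ∎

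### Proof of Theorem 3

The functional is given by $\log S(G)=z-(\log M)/(2\alpha)$. By Lemma 2(i), it is bounded for $\sigma=1$ and each fixed $\epsilon<1/2$. So the breakdown point is 1/2.

Let $G_n\to G$ in total variation within $\mathcal F_\epsilon$. Use the subscript $n$ for quantities computed at $G_n$, and a hat for their sample versions. The functions $\kappa$ and $\kappa^*$ are Lipschitz. By (A1) and (A2), replacing responses by errors changes $\hat\Lambda$ and $\hat\Lambda^*$ by $O(1/n)$, uniformly on compact sets.

The first two derivatives in $t$ of $\kappa(ye^{-t})$ and $\kappa^*(ye^{-t})$ are bounded. Monotonicity gives $\hat z\to z$ in probability. Taylor's formula then gives
$$\hat z-z_n=-\frac{(\hat\Lambda-\Lambda_n)(z)}{\Lambda'(z)}+o_P(n^{-1/2}).$$
Since $(\Lambda^*)'=\alpha(\Lambda^*-\Lambda)$, we have $(\Lambda^*)'(z)=\alpha M$. Therefore
$$\hat M-M_n=(\hat\Lambda^*-\Lambda_n^*)(z)+\alpha M(\hat z-z_n)+o_P(n^{-1/2}).$$
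Combining the two expansions,
$$\log\frac{\tilde\sigma_n}{S(G_n)}=-\frac{(\hat\Lambda-\Lambda_n)(z)}{2\Lambda'(z)}-\frac{(\hat\Lambda^*-\Lambda^*_n)(z)}{2\alpha M}+o_P(n^{-1/2}).$$
Regularity follows from (8). Let $s$ and $s^*$ be the seminorms of the lag averages of $\kappa(De^{-z})$ and $\kappa^*(De^{-z})$. Both are bounded, and
$$\sqrt{V(G)}\le\frac s{2\Lambda'(z)}+\frac{s^*}{2\alpha M}.\tag{13}$$

Take any sequence $(\epsilon,G)$ with $\epsilon\to1/2$. Pass to a subsequence along which $z$ and $M$ have limits, finite or not. There are three cases.

- If $z$ is bounded, then (13) is bounded.
- If $z\to-\infty$, Lemma 2(ii) and (9) give $s\to s_k$. The second term of (13) is $O(\delta^{-\alpha})$. Hence $\delta\sqrt{V(G)}\le s_k+o(1)$.
- If $z\to\infty$, Lemma 2(iii) and (9) again give $s\to s_k$. If $M$ has a positive limit, the second term of (13) is bounded. If $M\to0$, then $\kappa^*\ge\kappa$ shows that $\kappa^*(De^{-z})-\kappa(De^{-z})\to0$ in $L^1$, so $s^*\to s_k$. In either event,
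$$\delta\sqrt{V(G)}\le s_k\Big(\frac1\lambda+\frac{\lambda+\alpha}{\alpha\lambda}\Big)+o(1)=s_k\Big(\frac1\alpha+\frac2\lambda\Big)+o(1).$$

This proves Theorem 3.

For the uncorrected estimator with $k=1$, we have $\sqrt{V(G)}=s/\Lambda'(z)$. The same three cases give $\limsup\delta^2\overline V(\epsilon)\le4s_1^2=5/4$. This completes the proof of Theorem 1. ∎

### Proof of Proposition 1

For small $\eta$, choose a smooth function $h$ on $[0,1]$ that vanishes on $[0,\sqrt{5\eta}]$ and satisfies $0\le h'\le1$ and $h(t)\ge t-3\sqrt\eta$. Put
$$a=\frac{h(\sqrt y)-h(\sqrt x)}{\sqrt2},\qquad a_0=\frac{\sqrt y-\sqrt x}{\sqrt2},$$
and
$$\theta_\eta=\arcsin\frac{\sqrt{1/2-4\eta}-3\sqrt\eta}{\sqrt2}.$$
Then $a^2\le1/2$, $a_0^2\le1/2$ and $|a-a_0|\le3\sqrt\eta$. Also, $\theta_\eta\to\pi/6$ as $\eta\to0$.

Let $\Psi$ be smooth and odd, equal to $1/2$ on $[\theta_\eta,\infty)$, with $0\le\Psi'\le(1+\eta)/(2\theta_\eta)$. Set $\Gamma=\Psi(\arcsin a)$. Antisymmetry, (i) and (ii) are immediate.

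Write $p=h'(\sqrt x)$ and $q=h'(\sqrt y)$. The left side of (iii) equals
$$\frac{(\Psi')^2}{8(1-a^2)}\Big\{p^2+q^2-(q\sqrt y-p\sqrt x)^2\Big\}.$$
For $x+y\le1$, the expression in braces is convex in $(p,q)\in[0,1]^2$. It equals $2(1-a_0^2)\ge1$ at $(1,1)$, and is at most 1 at the other corners. The whole expression is therefore at most
$$\frac{(\Psi')^2(1-a_0^2)}{4(1-a^2)}\le\Big(\frac3{2\pi}\Big)^2+o(1),$$
uniformly as $\eta\to0$. ∎

In the next lemma, $\xi_i(t)$ is computed from the errors. We write $W(t)=E\xi_1(t)$ and $\bar\xi_i(t)=E\{\xi_i(t)\mid U_i\}$.

**LEMMA 3.** *(i) If $2^{-2^J}\le\eta$, there is $B\ge1$ such that $W(B)-W(-B)\ge1/2-\eta$ for all $\epsilon<1/2$ and all $H$.*

*(ii) For every $G$ and $t$, $\|\xi(t)-\bar\xi(t)\|_G\le4/\sqrt J$.*

PROOF: For (i), consider the event that $U_1$ is clean and at least one of the next $k$ errors is clean. Its probability is at least $(1-2^{-k})/2$. On this event, $e^{-B}<\Delta_{1,k}\le e^B$ except with probability at most
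$$P(|Z|>e^B)+2kf_0(0)e^{-B}.$$
Take $B$ large and average over $k\in\mathcal K$.

For (ii), put $r=e^t$ and $h(y)=G([y-r,y+r])$. Define
$$R_i^{(k)}=\mathbf 1\{\Delta_{i,k}>r\}-\{1-h(U_i)\}^k,\qquad \pi_k=kE\big[h(U_1)\{1-h(U_1)\}^{k-1}\big].$$
Conditioning on $U_i$ shows that $E(R_i^{(k)})^2\le\pi_k$.

Let $N_l$ count the indices $i\in[l-k,l-1]$ for which $U_l$ is the only one of $U_{i+1},\dots,U_{i+k}$ within distance $r$ of $U_i$. Then $EN_l\le\pi_k$. The counted values $U_i$ lie in $[U_l-r,U_l+r]$ and are pairwise more than $r$ apart. Hence $N_l\le2$ and $EN_l^2\le2\pi_k$.

Replace $U_l$ by an independent copy, and let $N_l'$ be the new count. In a sum of the $R_i^{(k)}$, the $l$th term changes by at most $4\pi_k$ in mean square. The total of the other terms changes by at most $\max(N_l,N_l')$, whose mean square is at most $4\pi_k$. So the mean square of the whole change is at most $16\pi_k$.

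The Efron–Stein inequality (Efron and Stein, 1981) bounds a variance by half the sum of these mean squares. It gives $\|R^{(k)}\|_G^2\le8\pi_k$.

For even $k$ and $h\in[0,1]$,
$$kh(1-h)^{k-1}\le2\sum_{k/2<j\le k}h(1-h)^{j-1}.$$
These ranges of $j$ are disjoint for $k\in\mathcal K$, so $\sum_{k\in\mathcal K}\pi_k\le2$. Consequently,
$$\|\xi(t)-\bar\xi(t)\|_G\le J^{-1}\sum_{k\in\mathcal K}\sqrt{8\pi_k}\le4/\sqrt J.\qquad∎$$

### Proof of Theorem 4

Take $\eta$ and $\Gamma$ from Proposition 1 with a parameter $\gamma'>0$. Then choose $J$ and $B$ as in Lemma 3. Fix $G\in\mathcal F_\epsilon$, with associated $W$ and $z$. The functional is $S(G)=\exp X(W,z)$.

*Step 1: the M-estimator has no local effect.* Let
$$P=\{u:W(u+2B)-W(u-2B)\ge1/2-4\eta\},\qquad P'=P\setminus[-4B,4B].$$
Two points of $P'$ cannot be $4B$ or more apart. Otherwise their windows and the window at 0 would carry total mass at least $3/2-9\eta>1$. Thus $P'$ has diameter at most $4B$, and $P$ has measure at most $12B$.

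Consider any nondecreasing $\widetilde W:\mathbb R\to[0,1]$ and any $\tilde z$ with
$$\sup|\widetilde W-W|\le\eta/2,\qquad|\tilde z-z|\le1.$$
The corresponding weight $\tilde w$ vanishes outside $P$ and equals 1 on $[-B,B]$. By Lemma 2(i), $\tilde z+I$ contains $[-4B,4B]$. There are two cases, and which one applies is determined by $G$.

(a) No point of $P'$ is within distance 1 of $z+I$. Then $\tilde z+I$ misses $P'$, so
$$\bar u=\int_{-4B}^{4B}u\,\tilde w(u)\,du\Big/\int_{-4B}^{4B}\tilde w(u)\,du.$$

(b) Some point of $P'$ is within distance 1 of $z+I$. Then $P$ has diameter at most $\ell+5B$. Since $\bar u$ lies in the convex hull of $P$, we have $\rho(u-\bar u)=1$ for all $u\in P$. So $\rho$ can be deleted from (7).

In both cases, $X(\widetilde W,\tilde z)$ does not depend on $\tilde z$. The weight $\mu(u)=\tilde w(u)\rho(u-\bar u)$ is supported in $P\cap[-K,K]$, and $\int\mu\ge2B$.

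*Step 2: all candidates nearly agree.* We claim that, at $W$,
$$|T_u-T_0|\le C\qquad\text{for }u\in P\cap[-K,K].\tag{14}$$
If $|u|\le4B$, this holds because $\Gamma$ is Lipschitz and $\int|W(t+u)-W(t)|\,dt\le|u|$.

Otherwise, write $0$ and $u$ in increasing order as $u_1<u_2$. Their windows are disjoint, and carry masses at least $1/2-\eta$ and $1/2-4\eta$. Therefore
$$W(u_1-2B)\le5\eta,\qquad 1-W(u_2+2B)\le5\eta.$$
Also, $W$ and $1-W$ are both at least $1/2-4\eta$ on $[u_1+2B,u_2-2B]$.

By Proposition 1, the integrand of $T_{u_1}$ equals $1/2$ for $2B\le s\le u_2-u_1-2B$, and vanishes for $s\ge u_2-u_1+2B$. The same holds for $T_{u_2}$, with $-1/2$ in place of $1/2$. Since $u_2-u_1\le K$, both $T_{u_1}$ and $T_{u_2}$ equal $(u_1+u_2)/2+O(B)$. This proves (14).

It follows that $|X-T_0|\le C$. As $|T_0|\le K/2$, we obtain
$$|\log S(G)|\le K/2+C.\tag{15}$$

*Step 3: regularity.* By Step 1, $X$ is locally a smooth combination of integrals, over compact sets, of smooth functions of shifted values of $\widetilde W$. Its derivative has the form $h\mapsto\int\psi(t)h(t)\,dt$, with $\psi$ bounded and compactly supported. The kernel $\psi$ is continuous in $\widetilde W$ for the uniform norm. The Taylor remainder is $O(\int_Qh^2)$ for some compact interval $Q$.

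Let $G_n\to G$ in total variation within $\mathcal F_\epsilon$. Then $W_n\to W$ uniformly and $z_n\to z$. Also, $\log\hat\sigma_n\to z$ in probability.

Replacing responses by errors changes each $\Delta_{i,k}$ by $O(1/n)$. It therefore changes $\widehat W_n$ by $O(1/n)$ in $L^1(Q)$, and hence also in squared $L^2(Q)$ norm. For the version computed from the errors, finite dependence gives $E\int_Q(\widehat W_n-W_n)^2=O(1/n)$. Since $W$ is a continuous distribution function, monotonicity gives $\sup|\widehat W_n-W|\to0$ in probability for both versions.

It follows that
$$\log\{\check\sigma_n/S(G_n)\}=\int\psi(t)\{\widehat W_n(t)-W_n(t)\}\,dt+o_P(n^{-1/2}).$$
By (8), the estimator is regular, and $V(G)=\|\int\psi(t)\xi(t)\,dt\|_G^2$.

*Step 4: the variance.* Let a dot denote differentiation at $W$ in the direction $h$. The quotient rule gives
$$\dot X=\frac{\int\dot T_u\,\mu(u)\,du}{\int\mu}+\frac{\int(T_u-X)\,\dot\mu(u)\,du}{\int\mu}.\tag{16}$$

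In the second term, $\dot\mu$ is supported in $P\cap[-K,K]$. On that set, $|T_u-X|\le C$ by Step 2. Moreover, $P$ has measure at most $12B$, and $\omega'$ and $\rho'$ are bounded. In case (a), the derivative of $\bar u$ has a kernel of $L^1$ norm at most $C$. In case (b), $\bar u$ does not enter. So the second term has a kernel of $L^1$ norm at most $C$. Since $\|\xi(t)\|_G\le1/2+4/\sqrt J$, it contributes at most $C$ to $\sqrt{V(G)}$.

For the first term, we have
$$\dot T_u=\int_0^K\{\Gamma_x\,h(u-s)-\Gamma_y\,h(u+s)\}\,ds.$$
The partial derivatives are evaluated at $x=W(u-s)$ and $y=1-W(u+s)$, where $x+y\le1$. Consider the variable
$$\Gamma_x\,\bar\xi_i(u-s)+\Gamma_y\{1-\bar\xi_i(u+s)\}.$$
It depends only on $U_i$, so its squared seminorm is its variance. Choose $k$ uniformly from $\mathcal K$. The variable is then the conditional expectation, given $U_i$, of a variable that takes the values $\Gamma_x$, $\Gamma_y$ and 0 with probabilities $x$, $y$ and $1-x-y$.

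By Proposition 1(iii), its seminorm is at most $3/(2\pi)+\gamma'$. By Lemma 3(ii), replacing $\bar\xi$ by $\xi$ adds at most $8\|\nabla\Gamma\|_\infty/\sqrt J$. Minkowski's inequality now yields
$$\sqrt{V(G)}\le K\Big(\frac3{2\pi}+\gamma'+\frac{8\|\nabla\Gamma\|_\infty}{\sqrt J}\Big)+C,$$
uniformly in $G$, where $K=(1+1/\lambda)L+O(1)$. Choose $\gamma'$ small, then $J$ and $\lambda$ large, and finally let $\epsilon\to1/2$. Together with (15), this proves the two displayed bounds of the theorem.

*Step 5: consecutive differences.* Let $W_1$ be the distribution function of $\log|D|$. The argument of Lemma 3(i), with $k=1$, gives for large $B$
$$W_1(B)-W_1(-B)\ge\frac14-\frac\eta8.$$
We may also assume that
$$W_1(-B)\le\epsilon^2+Ce^{-B}\le\frac14+\frac\eta8.$$

Let $\vartheta:[0,1]\to[0,1]$ be smooth and nondecreasing, and within $\eta/4$ of $y\mapsto\min(2y,1)$. Then $W=\vartheta(W_1)$ satisfies $W(B)-W(-B)\ge1/2-\eta$.

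Apply (7) to $\vartheta(\widehat W_1)$, where $\widehat W_1$ is the empirical distribution function of $\log|Y_{i+1}-Y_i|$. Steps 1–3 carry over, with $\xi_i(t)$ replaced in the linear term by
$$\vartheta'(W_1(t))\,\mathbf 1\{|U_{i+1}-U_i|\le e^t\}.$$
This variable has bounded seminorm. The kernel of (16) has $L^1$ norm at most $CK$. Hence $\overline V(\epsilon)=O(L^2)$. ∎

### Proof of Corollary 1

For (i), suppose that $\overline V(t)^{1/2}\le c/(1-2t)$ for all $t$ near 1/2. Since $\overline V$ is nondecreasing, it is finite for every $t<1/2$. The left side of (6) is then at most $(c+o(1))L$. With $r=f_0(1)/\delta$, the right side is $L/2+O(1)$. Thus $c\ge1/2$. The reverse inequality for the infimum follows from Theorem 3, on letting $k,\lambda\to\infty$ and $\alpha\to1$.

For (ii), use (5) with the same $r$, and note that $2\arccos(1-\epsilon)\to2\pi/3$. Theorem 4 gives the matching upper bound. ∎
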